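# Quantum Policy Iteration at the Cost of One Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum linear algebra is a natural tool for reinforcement learning in large environments. Cherrat, Kerenidis and Prakash used it to perform policy iteration from a $\mu$-block-encoding of the transition matrix and a circuit preparing the reward state. To reach error $\epsilon$ with effective horizon $\Gamma$, their analysis asks for $\widetilde O(\mu\Gamma^5/\epsilon^2)$ queries in each iteration, and it relies on a spectral bound that transition matrices need not satisfy. In this paper, we reach the same error from the same oracles with $\widetilde O(\mu\Gamma/\epsilon^2)$ queries in total, for every finite Markov decision process. We also solve the Bellman optimality equation up to an $\ell_\infty$ residual of $\epsilon\|Q^*\|_2$ with $\widetilde O(\mu/\epsilon^2)$ queries, regardless of the horizon and of the number of states. Last, we prove that both bounds are optimal up to logarithmic factors.

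## 1 Introduction

Reinforcement learning is the standard framework for sequential decision making, and much of its computational effort goes into linear algebra on a very large transition matrix. A quantum computer can apply such a matrix to a vector of amplitudes without listing its entries, which has motivated quantum versions of the classical planning algorithms. Planning is adaptive, however: each policy depends on values that must first be read out by measurement. We study the total price of these readouts:

> *How much more does it cost a quantum computer to find a good policy than to evaluate a single one?*

The closest work is that of Cherrat, Kerenidis and Prakash [1]. Their Theorem 3.1 prepares the value state $|Q^\pi\rangle$ with $\widetilde O(\mu\Gamma)$ queries to a $\mu$-block-encoding, where $\Gamma=1/(1-\gamma)$ is the effective horizon. Reading this state to $\ell_\infty$ accuracy $\epsilon$ then costs $\widetilde O(\mu\Gamma/\epsilon^2)$. Their Theorem 3.4 bounds the limiting error of the greedy policies by $2\sqrt2\gamma\Gamma^2\epsilon$, in the root-mean-square norm $\|\cdot\|_\rho$. A final error of $\epsilon$ thus takes $\widetilde O(\mu\Gamma^5/\epsilon^2)$ queries per iteration, over the usual $\widetilde O(\Gamma)$ iterations.

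Both subroutines have since been improved. Gao, Ji and Liu [4] and Dalzell, Li and Su [5] gave faster linear system solvers, and van Apeldoorn et al. [6] showed that $\ell_\infty$ tomography in dimension $N$ costs $\widetilde\Theta(\min\{\sqrt N/\epsilon,1/\epsilon^2\})$ state preparations. These results lower the cost of an iteration, but every iteration still pays for a full readout. A separate line of work assumes a generative model with known rewards. For $S$ states and $A$ actions, Wang et al. [2] and Doriguello [3] obtain additive error $\epsilon$ with $\widetilde O(\min\{SA\Gamma^{1.5},S\sqrt A\,\Gamma^{2.5}\}/\epsilon)$ queries. That model has different oracles, and its cost is necessarily linear in $S$.

In this work, we keep the oracles and the error measure of [1] and show that the whole optimization fits within the budget that [1] assigns to one evaluation. The table lists total block-encoding queries in the worst case over $S$ and $A$, omitting logarithmic factors. Our bounds for the reward oracle are the same without the factor $\mu$.

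| Guarantee | From [1] | This work | Lower bound (Section 5) |
|---|---|---|---|
| $\lVert\,\lvert Q^*\rangle-\lvert Q^\pi\rangle\rVert_\rho\le\epsilon$ | $\mu\Gamma^6/\epsilon^2$ | $\mu\Gamma/\epsilon^2$ (Theorem 4.2) | $\mu\Gamma/\epsilon^2$ |
| $\lVert Q^*-Q^\pi\rVert_\infty\le\epsilon\lVert Q^*\rVert_2$ | $\mu\Gamma^6/\epsilon^2$ | $\mu\Gamma^2/\epsilon^2$ (Theorem 3.1) | $\mu\Gamma/\epsilon^2$ |
| Bellman residual at most $\epsilon\lVert Q^*\rVert_2$ | not considered | $\mu/\epsilon^2$ (Theorem 3.1) | $\mu/\epsilon^2$ |

The first guarantee is the one stated in [1], and it is informative only when $SA<2/\epsilon^2$. The second appears inside their proof and remains meaningful for arbitrarily large environments. For it we also reach $\widetilde O(\mu\Gamma\sqrt{SA}/\epsilon)$ when $SA\le1/\epsilon^2$ (Theorem 4.1), while a gap of up to a factor $\Gamma$ remains for larger environments. The column for [1] rests on the identity $\|P^\pi\|=1$, which fails in general (Subsection 3.1). We need no such assumption.

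Our algorithms raise a classical lower bound on the value function in small steps, and measure only the effect of these increments. Their structure draws on classical ideas:

- monotone certificates and error halving, from Sidford et al. [7];
- truncated updates, from Jin et al. [8];
- a dyadic decomposition of slowly changing values, as used by Chen, Lu and Zhang [9];
- backward propagation from the rewards, as in prioritized sweeping [10] and the work of Vial and Subramanian [11].

What we add is an amortized analysis of tomography. Measuring the effect of an increment has a cost quadratic in Euclidean norms, and squared norms are superadditive on nonnegative vectors. Up to logarithmic factors, all increments together therefore cost as much as measuring one Bellman backup of $V^*$. Section 3 develops this argument, Section 4 treats high accuracy, and Section 5 proves the lower bounds.

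## 2 Preliminaries

### 2.1 Reinforcement learning

Let $\mathcal M=(\mathcal S,\mathcal A,P,R,\gamma)$ be a Markov decision process (MDP) with $S$ states, $A$ actions and $N=SA$ state-action pairs. The matrix $P=[p(s,a,s')]\in\mathbb R^{N\times S}$ is row-stochastic, the reward vector $R\in\mathbb R^N$ is nonnegative and nonzero, and $\gamma\in(0,1)$ is known.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $|x\rangle=x/\|x\|$, and $\|x\|_\rho=\|x\|/\sqrt N$. Inequalities between vectors are entrywise, and a scalar in such an inequality stands for a constant vector. The notation $\widetilde O$ hides factors polylogarithmic in $N$, $\Gamma$, $1/\epsilon$ and the inverse failure probability.

The *backup* of $V\in\mathbb R^S$ and the Bellman optimality operator on $Q\in\mathbb R^N$ are
$$BV=R+\gamma PV,\qquad \mathcal TQ=B\big(\max_aQ(\cdot,a)\big).$$
A policy $\pi$ has state values $V^\pi$ and state-action values $Q^\pi=BV^\pi=(I-\gamma P^\pi)^{-1}R$, where $P^\pi=[p(s,a,s')\pi(s',a')]_{sa,s'a'}$. The optimal values satisfy $Q^*=BV^*$ and $V^*(s)=\max_aQ^*(s,a)$. We call $\|\mathcal TQ-Q\|_\infty$ the *Bellman residual* of $Q$. Since $\mathcal T$ is a $\gamma$-contraction with fixed point $Q^*$,
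$$\|Q^*-Q\|_\infty\le\Gamma\|\mathcal TQ-Q\|_\infty.\tag{1}$$

All our guarantees are invariant under rescaling of the rewards, so we assume $\|R\|=1$. We set $\lambda=\|Q^*\|$, which the algorithms do not know. Then
$$\lambda\ge1,\qquad\|V^*\|\le\lambda,\qquad\|Q^*\|_\infty\le\Gamma.$$

### 2.2 Policy iteration

Acting greedily on approximate values can magnify their error by a factor $\Gamma$. Following [7], we avoid this loss by keeping a certificate for the current policy.

**Definition 2.1 (Certified pair).** A vector $V\ge0$ and a deterministic policy $\pi$ form a *certified pair* if $V(s)\le(BV)(s,\pi(s))$ for every $s$.

As $R\ge0$, the pair $(0,\pi)$ is certified for every deterministic $\pi$.

**Lemma 2.1 (Monotonicity [7]).** *If $(V,\pi)$ is certified, then $V\le V^\pi\le V^*$ and $BV\le Q^\pi\le Q^*$.*

*Proof.* The map $W\mapsto(BW)(\cdot,\pi(\cdot))$ is monotone and its iterates converge to $V^\pi$. Started from $V$, they are nondecreasing, so $V\le V^\pi$. The second chain follows by applying $B$. ∎

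### 2.3 Quantum computing

**Definition 2.2 (Quantum access).** Quantum access to $\mathcal M$ with factor $\mu$ consists of two unitaries $O_R$ and $U_P$ such that
$$O_R|0\rangle=|R\rangle,\qquad \langle0|\langle s,a|\,U_P\,|0\rangle|s'\rangle=p(s,a,s')/\mu.$$
A *query* is one use of such a unitary or of its inverse, possibly controlled.

Thus $U_P$ is a $\mu$-block-encoding of $P$, and $\mu\ge\|P\|\ge1$. In [1, Definition 3.2] it is built from a row oracle and a column oracle,
$$O^r_P|s,a\rangle|0\rangle=\sum_{s'}\sqrt{p(s,a,s')}\,|s,a\rangle|s'\rangle,\qquad O^c_P|0\rangle|s'\rangle=\sum_{s,a}\sqrt{\frac{p(s,a,s')}{c_P}}\,|s,a\rangle|s'\rangle+|\text{garbage}\rangle.$$
Here $c_P$ bounds the column sums of $P$, and the garbage is orthogonal to all $|s,a\rangle|s'\rangle$. The product $(O_P^r)^\dagger O_P^c$ gives $\mu=\sqrt{c_P}$, the factor that [1] uses for every $P^\pi$. We count queries throughout. Preparing a state from a classically stored vector uses none.

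A unitary $W$ *encodes* a vector $z$ with $\|z\|\le1$ if $W|0\rangle=|0\rangle\otimes z+|\bot\rangle$, where the first register of $|\bot\rangle$ is orthogonal to $|0\rangle$.

**Theorem 2.3 (Amplitude estimation and amplification [12]).** *Suppose $W$ encodes $z$, and let $\delta\in(0,1/2)$. Each of the following can be done with probability at least $1-\delta$.*

1. *Estimate $\|z\|$ to additive error $\xi\in(0,1)$, with $O(\xi^{-1}\log(1/\delta))$ queries to $W$.*
2. *Given $0<b\le\|z\|$, produce $M$ exact copies of $|z\rangle$, with $O((M+\log(1/\delta))/b)$ queries to $W$.*

We need two one-sided forms of $\ell_\infty$ tomography. The first combines amplitude amplification with the sampling method of [13, 6]. The second has the complexity found in [6], and we derive it by iterative refinement, an idea also used in [14].

**Lemma 2.2 (One-sided tomography).** *Suppose $W$ encodes $y/\beta$, where $y\in\mathbb R^N$ is nonnegative and $\beta$ is known. Let $\tau>0$ and $\delta\in(0,1/2)$. There are two procedures which, with probability at least $1-\delta$, return $\tilde y\ge0$ with $y-\tau\le\tilde y\le y$ within the following numbers of queries to $W$:*
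$$\text{(a)}\quad O\Big(\frac\beta\tau\Big(1+\frac{\|y\|}\tau\Big)\log\frac{2+\|y\|/\tau}\delta\Big),\qquad\qquad\text{(b)}\quad O\Big(\frac{\beta\sqrt N}\tau\log\frac N\delta\Big).$$

*Proof.* If $\tau\ge\beta$, both procedures return $0$ without a query. Assume $\tau<\beta$.

(a) Compute an estimate $\tilde\nu$ of $\nu=\|y\|$ with error at most $\tau/4$ and failure probability $\delta/4$. If $\tilde\nu\le3\tau/4$, then $\nu\le\tau$ and we return $0$. Otherwise $\nu>\tau/2$ and $\nu/2\le\tilde\nu\le3\nu/2$. Put
$$\zeta=\frac\tau{12\tilde\nu},\qquad M=\Big\lceil\zeta^{-2}\ln\frac{8(\zeta^{-2}+1)}\delta\Big\rceil.$$
Produce $M$ copies of $|y\rangle$, using $b=2\tilde\nu/(3\beta)$ and failure probability $\delta/4$. This takes $O(M\beta/\nu)$ queries, which is within the bound. Measuring the copies gives empirical frequencies $\hat p_j$ for the distribution $p_j=y_j^2/\nu^2$.

Partition the indices into cells as follows. Each index with $p_j\ge\zeta^2$ is a cell. The other indices are grouped greedily into cells of mass less than $2\zeta^2$, all but at most one of mass at least $\zeta^2$. There are at most $\zeta^{-2}+1$ cells.

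For a cell with mass $q$ and empirical mass $\hat q$, the Chernoff bound and the inequality $\mathrm{KL}(q'\|q)\ge(\sqrt{q'}-\sqrt q)^2$ give
$$\Pr\big[|\sqrt{\hat q}-\sqrt q|>\zeta\big]\le2e^{-M\zeta^2}.$$
With probability at least $1-\delta/4$, no cell deviates by more than $\zeta$. Then $|\sqrt{\hat p_j}-\sqrt{p_j}|\le3\zeta$ for every $j$, because for a grouped index both roots are at most $(\sqrt2+1)\zeta$. Hence
$$|\tilde\nu\sqrt{\hat p_j}-y_j|\le3\zeta\tilde\nu+|\tilde\nu-\nu|\le\tau/2.$$
We return $\tilde y_j=\max\{0,\tilde\nu\sqrt{\hat p_j}-\tau/2\}$.

(b) Let $K=\lceil\log_2(\beta/\tau)\rceil$. We construct $y^{(k)}\ge0$ with $0\le y-y^{(k)}\le2^k\tau$ for $k=K,\dots,0$, starting from $y^{(K)}=0$.

Given $y^{(k+1)}$, a known unitary encodes $y^{(k+1)}/\beta$. Selecting between it and $W$ with a control qubit placed between two Hadamard gates, we encode $(y-y^{(k+1)})/(2\beta)$ with one query. The vector $y-y^{(k+1)}$ is nonnegative and has norm at most $2^{k+1}\tau\sqrt N$. Apply (a) to it with accuracy $2^k\tau$ and failure probability $\delta2^{-k-1}$, and add the result to $y^{(k+1)}$ to get $y^{(k)}$. This step costs $O\big(\beta\sqrt N(k+\log(N/\delta))/(2^k\tau)\big)$ queries. Summing over $k$ gives the bound, and we return $y^{(0)}$. ∎

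## 3 Incremental quantum policy iteration

### 3.1 General framework

We first explain why we do not prepare $|Q^\pi\rangle$. The proof of [1, Theorem 3.1] takes a row-stochastic matrix to have spectral norm one. For a deterministic policy, however, $P^\pi$ maps the indicator of the pairs $(s,\pi(s))$ to the all-ones vector, so $\|P^\pi\|\ge\sqrt A$.

The conclusion of that theorem can fail even with one action. Take a complete binary tree of depth $d$ in which every vertex moves to its parent and the root $w$ is absorbing. Add a state $x$ that moves to a separate absorbing state. The column sums are at most $3$, so we may take $\mu=2$. Let $\Gamma=2d$ and $\kappa=2^{1-d/2}/\Gamma$, and compare the rewards $e_x$ and $e_x+\kappa e_w$.

The first reward has value vector $e_x$. Under the second, each of the $2^d$ leaves has value $\kappa\Gamma\gamma^d\ge2^{-d/2}$. The two value states therefore have inner product at most $1/\sqrt2$, while the two reward oracles can be chosen $O(\kappa)$-close. By the hybrid argument [15], preparing the value state to small constant error takes $\Omega(\Gamma\sqrt S)$ queries.

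We instead maintain a certified pair $(V_t,\pi_t)$ and a classical estimate $Q_t$ of $BV_t$, which is a lower bound on $Q^{\pi_t}$. Improvement switches the action wherever $Q_t$ shows a gain of at least $\eta$, and raises the value there by exactly $\eta$. Evaluation then brings $Q_t$ up to date.

Only two kinds of vectors are measured. The reward $R$ is encoded by $O_R$ with $\beta=1$. For a known $\Delta\ge0$, applying $U_P$ to $|0\rangle|\Delta\rangle$ encodes $\gamma P\Delta/\beta$ with $\beta=\gamma\mu\|\Delta\|$. We write $\mathrm{Est}(y)$ for the output of Lemma 2.2 on such a vector, with accuracy $\tau$ and a failure probability $\delta'$ fixed later. For $\Delta=0$ the output is $0$.

---

**Algorithm 1.** $\mathrm{Sweep}(V_0,\pi_0,\eta,T)$

**input** certified pair $(V_0,\pi_0)$, step $\eta>0$, number of rounds $T$.

1. Set $L=\lfloor\log_2T\rfloor+1$ and $\tau=\eta/(L+2)$.
2. Set $Q_0=\mathrm{Est}(R)+\mathrm{Est}(\gamma PV_0)$.
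3. For $t=1,\dots,T$:
   - Let $E_t=\{s:\max_aQ_{t-1}(s,a)\ge V_{t-1}(s)+\eta\}$.
   - If $E_t=\emptyset$, output $(V_{t-1},\pi_{t-1},Q_{t-1})$, declare it *stable*, and stop.
   - *Improvement.* For $s\in E_t$, set $V_t(s)=V_{t-1}(s)+\eta$ and choose $\pi_t(s)\in\arg\max_aQ_{t-1}(s,a)$. Leave the other states unchanged.
   - *Evaluation.* With $b$ the largest power of two dividing $t$, set $Q_t=Q_{t-b}+\mathrm{Est}(\gamma P(V_t-V_{t-b}))$.

**output** $(V_T,\pi_T,Q_T)$.

---

A sweep is *good* if each call to $\mathrm{Est}$ meets both the accuracy bound and the query bound of Lemma 2.2. Conditionally on the past, each call does so with probability at least $1-\delta'$. A sweep is therefore good with probability at least $1-(T+2)\delta'$.

### 3.2 Quantum policy evaluation

The dyadic schedule keeps the estimation errors from accumulating over the rounds.

**Lemma 3.1 (Incremental evaluation).** *In a good sweep, every computed $Q_t$ satisfies $Q_t\ge0$ and $BV_t-\eta\le Q_t\le BV_t$.*

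*Proof.* Passing from $t$ to $t-b$ deletes the lowest nonzero binary digit of $t$. Unrolling the recursion thus writes $Q_t$ as a sum of at most $L+2$ outputs of $\mathrm{Est}$. The vectors they estimate sum to $R+\gamma PV_t$. Each output is nonnegative and underestimates its target by at most $\tau=\eta/(L+2)$. ∎

### 3.3 Quantum policy improvement

Since the estimates are one-sided, every improvement preserves the certificate.

**Lemma 3.2 (Certified improvement).** *In a good sweep, every pair $(V_t,\pi_t)$ is certified, so that $V_t\le V^*$ and $0\le Q_t\le Q^{\pi_t}\le Q^*$. Every $s\notin E_t$ satisfies*
$$V^*(s)-V_{t-1}(s)\le\gamma\|V^*-V_{t-1}\|_\infty+2\eta.\tag{2}$$
*A stable output $(V,\pi,Q)$ satisfies $\|V^*-V\|_\infty\le2\Gamma\eta$ and $\|\mathcal TQ-Q\|_\infty\le2\eta$.*

*Proof.* We have $BV_t\ge BV_{t-1}$, so the certificate persists at the unchanged states. For $s\in E_t$, Lemma 3.1 gives
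$$V_t(s)\le Q_{t-1}(s,\pi_t(s))\le(BV_{t-1})(s,\pi_t(s))\le(BV_t)(s,\pi_t(s)).$$
The first statement follows by induction and Lemma 2.1.

If $s\notin E_t$, then $\max_a(BV_{t-1})(s,a)\le V_{t-1}(s)+2\eta$. Also $V^*(s)\le\max_a(BV_{t-1})(s,a)+\gamma\|V^*-V_{t-1}\|_\infty$. Together these give (2).

For a stable output, (2) holds at every state, so $\|V^*-V\|_\infty\le2\Gamma\eta$. Moreover,
$$V(s)-\eta\le(BV)(s,\pi(s))-\eta\le\max_aQ(s,a)<V(s)+\eta.$$
Hence $\|\mathcal TQ-BV\|_\infty\le\eta$. Adding $\|BV-Q\|_\infty\le\eta$ bounds the residual. ∎

### 3.4 Running time analysis

We now bound the cost of a whole sweep. The argument makes no use of the contraction factor $\gamma$.

**Lemma 3.3 (Amortized tomography).** *Let $\Lambda\ge\max\{1,\lambda/\eta\}$. Consider a good sweep that starts from $V_0=0$ and uses procedure (a). At most $\Lambda^2$ of its rounds have $E_t\ne\emptyset$. It makes*
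$$O\big(\mu\Lambda^2L^3\log(\Lambda L/\delta')\big)\text{ queries to }U_P\quad\text{and}\quad O\big(\Lambda^2L^2\log(\Lambda L/\delta')\big)\text{ queries to }O_R.$$

*Proof.* The entries of $V_t/\eta$ are nonnegative integers, and each completed round increases at least one of them. Since $V_t\le V^*$,
$$t\le\sum_s\frac{V_t(s)}\eta\le\sum_s\frac{V_t(s)^2}{\eta^2}\le\frac{\lambda^2}{\eta^2}\le\Lambda^2.$$

Every vector $y$ passed to $\mathrm{Est}$ satisfies $0\le y\le Q^*$. Thus $\|y\|/\tau\le\lambda/\tau\le\Lambda(L+2)$, and the logarithm in Lemma 2.2(a) is $O(g)$ with $g=\log(\Lambda L/\delta')$. The call on $R$ has $\beta=1\le\lambda$, which gives the bound for $O_R$.

Fix a power of two $b\le T$. Let $\Delta_1,\Delta_2,\dots$ be the increments $V_t-V_{t-b}$ of the completed rounds $t$ that are odd multiples of $b$. They are nonnegative and come from disjoint time intervals, so
$$\sum_i\Delta_i\le V^*,\qquad\sum_i\gamma P\Delta_i\le\gamma PV^*\le Q^*.$$
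Nonnegative vectors have nonnegative inner products. It follows that
$$\sum_i\|\Delta_i\|^2\le\lambda^2,\qquad\sum_i\|\gamma P\Delta_i\|^2\le\lambda^2.\tag{3}$$
Each increment has $\|\Delta_i\|\ge\eta\ge\tau$. Up to a factor $O(g)$, these calls therefore cost at most
$$\sum_i\frac{\mu\|\Delta_i\|}\tau\Big(1+\frac{\|\gamma P\Delta_i\|}\tau\Big)\le\frac\mu{\tau^2}\sum_i\big(\|\Delta_i\|^2+\|\Delta_i\|\,\|\gamma P\Delta_i\|\big)\le\frac{2\mu\lambda^2}{\tau^2},$$
by (3) and the Cauchy–Schwarz inequality. The last quantity is $O(\mu\Lambda^2L^2)$, and there are $L$ choices of $b$. ∎

### 3.5 Convergence guarantees

It remains to choose $\eta$ without knowing $\lambda$.

**Theorem 3.1 (Horizon-free quantum policy iteration).** *Let $\mathcal M$ be a finite MDP given by quantum access with factor $\mu$, and let $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$. There is a quantum algorithm that, with probability at least $1-\delta$, returns a deterministic policy $\pi$ and a classical vector $\widehat Q$ such that*
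$$0\le\widehat Q\le Q^\pi\le Q^*,\qquad\|\mathcal T\widehat Q-\widehat Q\|_\infty\le\epsilon\|Q^*\|.$$
*In particular, $\|Q^*-Q^\pi\|_\infty\le\Gamma\epsilon\|Q^*\|$. The number of queries to $U_P$ is*
$$O\Big(\frac\mu{\epsilon^2}\,\log^4\frac2\epsilon\,\log\frac1{\epsilon\delta}\Big),$$
*and the same bound without $\mu$ holds for $O_R$.*

*Proof.* Fix a deterministic policy $\pi_0$, and set
$$\Lambda=4/\epsilon,\quad T=\lceil\Lambda^2\rceil+1,\quad J=\lceil\log_2(1/\epsilon)\rceil,\quad\delta'=\frac\delta{(J+1)(T+2)}.$$
For $\ell=1,2,4,\dots,2^J$, run $\mathrm{Sweep}(0,\pi_0,\epsilon\ell/4,T)$ with procedure (a). Abandon a sweep if it is about to exceed the query bounds of Lemma 3.3 for this $\Lambda$. Return the policy and the vector $Q$ of the first stable output. If there is none, return $\pi_0$ and $\widehat Q=0$. The query bounds hold because $J+1$ and $L$ are $O(\log(2/\epsilon))$.

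For the analysis, imagine all the sweeps run to their end. With probability at least $1-\delta$ they are all good. If $\ell\ge\lambda$, then $\lambda/\eta\le\Lambda$, so Lemma 3.3 applies. Such a sweep is not abandoned, and it ends in a stable output because $T>\Lambda^2$.

Since $\lambda\ge1$, a returned stable output thus has $\ell<2\lambda$. By Lemma 3.2 it satisfies the stated inequalities, with residual at most $\epsilon\ell/2\le\epsilon\lambda$. If no output is stable, then $\lambda>2^J\ge1/\epsilon$, and the residual of $\widehat Q=0$ is $\|R\|_\infty\le1\le\epsilon\lambda$. The bound on $Q^*-Q^\pi$ follows from (1). ∎

Every nonzero entry of $\widehat Q$, and every action in which $\pi$ differs from $\pi_0$, was observed in a measurement. The output is therefore a table whose number of entries is at most proportional to the number of queries.

The theorem also applies to the evaluation of a fixed policy $\sigma$, from exactly the oracles of [1, Theorem 3.1]. View $P^\sigma$ as the transition matrix of a one-action MDP on $\mathcal S\times\mathcal A$, whose optimal value vector is $Q^\sigma$. We then obtain $\|(I-\gamma P^\sigma)\widehat Q-R\|_\infty\le\epsilon\|Q^\sigma\|$ with $\widetilde O(\mu/\epsilon^2)$ queries, whatever the condition number of $I-\gamma P^\sigma$.

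## 4 Multiscale quantum policy iteration

### 4.1 General framework

To get value error $\epsilon\|Q^*\|$ from Theorem 3.1, we must ask for residual $\epsilon\|Q^*\|/\Gamma$, which costs a factor $\Gamma^2$. At high accuracy we can do better by running short sweeps with decreasing steps and using procedure (b). The schedule parallels the classical halving algorithms of [7, 8, 9].

---

**Algorithm 2.** Multiscale quantum policy iteration

**input** quantum access to $\mathcal M$, precision $\epsilon$.

1. Set $V=0$, choose any deterministic $\pi$, and let $u_k=2^{-k}\Gamma$.
2. For $k=1,2,\dots$:
   - Set $(V,\pi,\widehat Q)=\mathrm{Sweep}\big(V,\pi,u_{k-1}/(6\Gamma),\lceil3\Gamma\rceil\big)$, using procedure (b).
   - If $u_k\le\epsilon\|\widehat Q\|$, stop.

**output** $\pi$ and $\widehat Q$.

---

### 4.2 Running time analysis

**Lemma 4.1 (Halving the error).** *Let $(V_0,\pi_0)$ be certified with $V^*-V_0\le u$. Consider a good sweep with $\eta=u/(6\Gamma)$, $T=\lceil3\Gamma\rceil$ and procedure (b). Its output $(V,\pi,Q)$ satisfies $V^*-V\le u/2$ and $Q^*-Q\le u/2$. It makes*
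$$\widetilde O\big(\mu\Gamma\sqrt N(\lambda/u+\sqrt S)\big)\text{ queries to }U_P\quad\text{and}\quad\widetilde O\big(\Gamma\sqrt N/u\big)\text{ queries to }O_R.$$

*Proof.* If the output is stable, then $V^*-V\le2\Gamma\eta=u/3$ by Lemma 3.2. Otherwise all $T$ rounds are completed. The errors $e_t=\|V^*-V_t\|_\infty$ are nonincreasing.

Suppose that $e_{t-1}\ge u/2=3\Gamma\eta$. At a state of $E_t$, the error drops by $\eta$. At any other state, (2) bounds it by $\gamma e_{t-1}+2\eta\le e_{t-1}-\eta$. Hence $e_t\le e_{t-1}-\eta$. Since $e_0\le u$ and $T\eta\ge u/2$, we get $e_T\le u/2$. In both cases, Lemma 3.1 gives $Q^*-Q\le\gamma u/2+\eta\le u/2$.

A call with normalization $\beta$ costs $\widetilde O(\beta\sqrt N/\eta)$ queries. The two initial calls have $\beta=1$ and $\beta\le\mu\lambda$. For each of the $L$ powers of two $b$, there are at most $T/b$ increments of length $b$, each of norm at most $b\eta\sqrt S$. The normalizations of all increments thus sum to at most $\mu LT\eta\sqrt S$. Adding these costs proves the bounds. ∎

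### 4.3 Convergence guarantees

**Theorem 4.1 (High-accuracy quantum policy iteration).** *Let $\mathcal M$ be a finite MDP given by quantum access with factor $\mu$, and let $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$. With probability at least $1-\delta$, Algorithm 2 returns $\pi$ and $\widehat Q$ such that*
$$0\le\widehat Q\le Q^\pi\le Q^*\le\widehat Q+\epsilon\|Q^*\|,$$
*after $\widetilde O(\mu\Gamma(\sqrt N/\epsilon+N))$ queries to $U_P$ and $\widetilde O(\Gamma(\sqrt N/\epsilon+N))$ queries to $O_R$.*

*Proof.* Put $\epsilon'=\frac12\min\{\epsilon,N^{-1/2}\}$, $K=\lceil\log_2(\Gamma/\epsilon')\rceil$ and $\delta'=\delta/(K(\lceil3\Gamma\rceil+2))$. With probability at least $1-\delta$, all executed sweeps among the first $K$ are good.

Initially $V^*\le\Gamma=u_0$. By Lemmas 3.2 and 4.1, sweep $k$ leaves a certified pair with $V^*-V\le u_k$ and
$$0\le\widehat Q\le Q^\pi\le Q^*\le\widehat Q+u_k.$$
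Since $\|\widehat Q\|\le\lambda$, the stopping rule implies the claimed accuracy.

If $u_k\le\epsilon'\lambda$, then $\|\widehat Q\|\ge\lambda-\sqrt Nu_k\ge\lambda/2$, and the algorithm stops. As $\lambda\ge1$, it stops by sweep $K$. Every executed sweep also has $u_{k-1}>\epsilon'\lambda$. For $k>1$ this holds because the algorithm did not stop earlier, and for $k=1$ because $\lambda\le\Gamma\sqrt N$.

The geometric sum $\sum_k\lambda/u_{k-1}$ is therefore at most $2/\epsilon'=O(1/\epsilon+\sqrt N)$. Summing the costs in Lemma 4.1 finishes the proof. ∎

Halting when the budget is exhausted makes these query bounds hold on every run. We can now state the result in the error measure of [1, Theorem 3.4].

**Theorem 4.2 (Error bound and total cost).** *Let $\mathcal M$ be a finite MDP given by quantum access with factor $\mu$, and let $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$. There is a quantum algorithm that, with probability at least $1-\delta$, returns a deterministic policy $\pi$ with*
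$$\big\||Q^*\rangle-|Q^\pi\rangle\big\|_\rho\le\epsilon.$$
*Its total number of queries to $U_P$ is*
$$\widetilde O\Big(\mu\Gamma\min\Big\{\frac{\sqrt{SA}}\epsilon,\frac1{\epsilon^2}\Big\}\Big),$$
*and the same bound without $\mu$ holds for $O_R$.*

*Proof.* Two nonnegative unit vectors are at distance at most $\sqrt2$, so any policy will do if $\epsilon\ge\sqrt{2/N}$. Otherwise $N\le\sqrt{2N}/\epsilon\le2/\epsilon^2$, and Theorem 4.1 with precision $\epsilon/2$ has the stated cost. Its policy satisfies
$$\big\||Q^*\rangle-|Q^\pi\rangle\big\|_\rho\le\frac{2\|Q^*-Q^\pi\|_\rho}\lambda\le\frac{2\|Q^*-Q^\pi\|_\infty}\lambda\le\epsilon.\tag{4}$$
∎

## 5 Lower bounds

We now show that Theorems 3.1 and 4.2 are optimal for each oracle, even if queries to the other oracle are free. As in the upper bounds, an algorithm must be correct for every choice of unitaries satisfying Definition 2.2.

### 5.1 Constructing hard oracles

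Our instances hide a string $z\in\{0,1\}^n$. We write $z^i$ for $z$ with bit $i$ flipped. The following lemma is a form of the adversary method of Ambainis [16].

**Lemma 5.1 (Adversary bound).** *Let $U_z$ be Hermitian unitaries, and let $K_1,\dots,K_n\succeq0$ satisfy*
$$-K_i\preceq U_z-U_{z^i}\preceq K_i\ \text{ for all }z,i,\qquad\sum_iK_i\preceq\theta I.$$
*Suppose that for every $z$, an algorithm querying $U_z$ outputs with probability at least $2/3$ a string that differs from $z$ in at most $n/16$ places. Then it makes at least $n/(32\theta)$ queries.*

*Proof.* Adding a control qubit and a workspace preserves the hypotheses. Defer all measurements, let $\psi_z$ be the current state on input $z$, and put
$$F=\sum_i\mathbb E_z\operatorname{Re}\langle\psi_z|\psi_{z^i}\rangle,$$
with $z$ uniform. Initially $F=n$.

At the end, a uniformly random bit is correct with probability at least $\frac23\cdot\frac{15}{16}=\frac58$. The probabilities of getting bit $i$ right on $z$ and on $z^i$ sum to at most $1+\|\psi_z-\psi_{z^i}\|$. This distance therefore has mean at least $1/4$ and mean square at least $1/16$. Hence $F\le n-n/32$.

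A query changes the term $(z,i)$ by $\operatorname{Re}\langle\phi_z|(U_{z^i}-U_z)|\psi_{z^i}\rangle$, where $\phi_z=U_z\psi_z$. By the polarization identity, the absolute value of this change is at most
$$\tfrac12\langle\phi_z|K_i|\phi_z\rangle+\tfrac12\langle\psi_{z^i}|K_i|\psi_{z^i}\rangle.$$
Average over $z$, noting that $z^i$ is also uniform, and sum over $i$. Each query changes $F$ by at most $\theta$. ∎

**Lemma 5.2 (Hard oracles).** *Let $\mathcal M_z$ be MDPs with common states and actions, and let $G_1,\dots,G_n$ be disjoint sets of states.*

1. *Suppose that the rewards are fixed and that no transition enters or leaves any $G_i$. Suppose that $z_i$ affects only the transitions inside $G_i$, that $\|P_z\|\le\mu/2$, and that $\|P_z-P_{z^i}\|\le\kappa$. Then there are $\mu$-block-encodings satisfying Lemma 5.1 with $\theta=2\kappa/\mu$.*
2. *Suppose that the transitions are fixed and that the unit reward vectors $R_z$ vanish on the pair labelled $0$. Suppose that $R_z-R_{z^i}$ is supported on $G_i\times\mathcal A$ and has norm at most $\kappa$. Then there are reward oracles satisfying Lemma 5.1 with $\theta=3\kappa\sqrt n$.*

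*Proof.* Let $\Pi_i$ project onto the basis vectors labelled by states of $G_i$ or by pairs in $G_i\times\mathcal A$.

For the first statement, take
$$X_z=\frac1\mu\begin{pmatrix}0&P_z\\P_z^\top&0\end{pmatrix},\qquad U_z=\begin{pmatrix}X_z&\sqrt{I-X_z^2}\\\sqrt{I-X_z^2}&-X_z\end{pmatrix}.$$
All nonconstant Taylor coefficients of $f(x)=\sqrt{1-x^2}$ are nonpositive. For $\|X\|,\|X'\|\le1/2$, a termwise estimate therefore gives $\|f(X)-f(X')\|\le|f'(1/2)|\,\|X-X'\|\le\|X-X'\|$. Thus $\|U_z-U_{z^i}\|\le2\kappa/\mu$. By the block structure of $P_z$, this difference is supported on the range of $\Pi_i$. We take $K_i=(2\kappa/\mu)\Pi_i$.

For the second statement, let $v_z=e_0-R_z$ and $U_z=I-v_zv_z^\top$. As $\|v_z\|^2=2$, this is a reflection that maps $e_0$ to $R_z$. With $d=v_z-v_{z^i}$ and $w=(v_z+v_{z^i})/2$, we have $U_{z^i}-U_z=wd^\top+dw^\top$. For every vector $\psi$,
$$|\langle\psi|(U_z-U_{z^i})|\psi\rangle|\le2\sqrt2\,\kappa\|\psi\|\,\|\Pi_i\psi\|\le\sqrt2\,\kappa\big(n^{-1/2}\|\psi\|^2+n^{1/2}\|\Pi_i\psi\|^2\big).$$
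We take $K_i=\sqrt2\,\kappa(n^{-1/2}I+n^{1/2}\Pi_i)$. These operators sum to at most $2\sqrt2\,\kappa\sqrt n\,I$. ∎

Below we describe rewards before normalization, and $\lambda=\|Q^*\|$ refers to these rewards. In each family, $\|R\|$ does not depend on $z$. We also use the fact that $\|P\|^2$ is at most the largest column sum of $P$.

### 5.2 Finding a policy

**Theorem 5.1 (Lower bound for policies).** *Let $A=2$, $S\ge4$, $\gamma\ge1/2$, $\mu\ge5$ and $\epsilon\le1/(250\sqrt S)$. Suppose an algorithm returns, with probability at least $2/3$, a deterministic policy with $\||Q^*\rangle-|Q^\pi\rangle\|_\rho\le\epsilon$. Then in the worst case it makes $\Omega(\mu\Gamma\sqrt S/\epsilon)$ queries to $U_P$ and $\Omega(\Gamma\sqrt S/\epsilon)$ queries to $O_R$.*

*Proof.* Let $n=\lfloor S/2\rfloor-1\ge S/5$ and $\alpha=144\epsilon\sqrt{2S}\le1$. The states are $h$, $o$, the sets $G_i=\{x_i,o_i\}$, and one spare state if $S$ is odd. The spare state, $o$ and the $o_i$ are absorbing with zero reward, and the pair labelled $0$ is at $o$.

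Both actions at $h$ earn $\Gamma\sqrt n$ and lead to $o$. At $x_i$, action $z_i$ earns $1$ and stays at $x_i$. The other action at $x_i$ defines two families.

- In the first, it earns $1$, moves to $o_i$ with probability $\alpha/\Gamma$, and otherwise stays.
- In the second, it earns $1-\alpha$ and stays.

In both families $V^*(x_i)=\Gamma$ and $\lambda\le2\Gamma\sqrt n$.

Let $\pi$ meet the guarantee. Put $D=\||Q^*\rangle-|Q^\pi\rangle\|\le\epsilon\sqrt{2S}$ and $\lambda'=\|Q^\pi\|\le\lambda$. The vectors $Q^*$ and $Q^\pi$ agree on the two pairs at $h$, where they have norm $\Gamma\sqrt{2n}\ge\lambda/2$. Hence $(\lambda/2)(1/\lambda'-1/\lambda)\le D$, and
$$\frac{\|Q^*-Q^\pi\|}\lambda\le D+\lambda'\Big(\frac1{\lambda'}-\frac1\lambda\Big)\le3D.$$

If $\pi(x_i)\ne z_i$, then $V^\pi(x_i)$ equals $\Gamma/(1+\gamma\alpha)$ in the first family and $\Gamma(1-\alpha)$ in the second. Both are at most $\Gamma-\Gamma\alpha/3$, so $(Q^*-Q^\pi)(x_i,z_i)\ge\Gamma\alpha/6$. If this happens for $m$ indices, then
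$$\sqrt m\,\Gamma\alpha/6\le3D\lambda\le6D\Gamma\sqrt n.$$
By the choice of $\alpha$, we get $m\le n/16$. The policy thus reveals $z$ as Lemma 5.1 requires.

All column sums are at most $4$, so $\|P_z\|\le\mu/2$. In the first family, Lemma 5.2(1) applies with $\kappa=2\alpha/\Gamma$ and gives $\Omega(n\mu\Gamma/\alpha)$ queries to $U_P$. In the second, $\|R\|\ge\Gamma\sqrt{2n}$, so Lemma 5.2(2) applies with $\kappa=\alpha/(\Gamma\sqrt n)$ and gives $\Omega(n\Gamma/\alpha)$ queries to $O_R$. Finally, $n/\alpha=\Omega(\sqrt S/\epsilon)$. ∎

For $\epsilon\le1/500$, the choice $S=\lfloor(250\epsilon)^{-2}\rfloor$ gives the bounds $\Omega(\mu\Gamma/\epsilon^2)$ and $\Omega(\Gamma/\epsilon^2)$. By (4), they extend to the $\ell_\infty$ guarantee. The bound for $O_R$ holds even when $P$ is known in full.

### 5.3 Solving the Bellman equation

**Theorem 5.2 (Lower bound for the residual).** *Let $\gamma\ge1/2$, $\mu\ge5$ and $\epsilon\le1/10$. Suppose an algorithm returns, with probability at least $2/3$, a vector $\widehat Q$ with $\|\mathcal T\widehat Q-\widehat Q\|_\infty\le\epsilon\|Q^*\|$. Then in the worst case it makes $\Omega(\mu/\epsilon^2)$ queries to $U_P$ and $\Omega(1/\epsilon^2)$ queries to $O_R$. If it is given the row and column oracles instead of $U_P$, it makes $\Omega(\sqrt{c_P}/\epsilon^2)$ queries to them, for $c_P=3A$ and every $A\ge2$.*

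*Proof.* Let $n=\lfloor1/(100\epsilon^2)\rfloor$ and $G_i=\{x_i,g_i,o_i\}$. Action $z_i$ at $x_i$ leads to $g_i$, and every other pair of $G_i$ leads to $o_i$. The pairs $(g_i,0)$ earn $1$ and all others earn $0$. Then $\lambda^2=n(1+\gamma^2)\le2n$, so the allowed residual $e=\epsilon\lambda$ is less than $1/6$.

Write $\widehat V=\max_a\widehat Q(\cdot,a)$. The residual bound gives
$$\widehat V(g_i)\ge1+\gamma\widehat V(o_i)-e,\qquad\widehat V(o_i)\le\gamma\widehat V(o_i)+e.$$
For every $a\ne z_i$, it follows that
$$\widehat Q(x_i,z_i)-\widehat Q(x_i,a)\ge\gamma(1-2e)-2e\ge\tfrac12-3e>0.$$
So $\widehat Q$ determines $z$. For $A=2$ the column sums are at most $5$, and Lemma 5.2(1) applies with $\kappa=2$. Lemma 5.1 gives $\Omega(n\mu)$ queries to $U_P$.

For the row and column oracles, use the same instance with $z_i\in\mathcal A$. The successor of a pair can be computed reversibly with $O(1)$ queries to the bits $\mathbf 1[a=z_i]$, which implements the row oracle. For the column oracle at $s'\in G_i$, prepare the uniform superposition of the $3A$ pairs of $G_i$ and flag as garbage those whose successor is not $s'$. This also takes $O(1)$ bit queries. Locating the unique marked entry in every row of an $n\times A$ Boolean matrix requires $\Omega(n\sqrt A)$ quantum queries [17].

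For the reward oracle, take $A=2$, send every pair of $G_i$ to $o_i$, and give reward $1$ only to the pairs $(x_i,z_i)$. Now $\lambda=\sqrt n$ and $\widehat Q(x_i,z_i)-\widehat Q(x_i,1-z_i)\ge1-2\epsilon\sqrt n>0$. Lemma 5.2(2) applies with $\kappa=\sqrt{2/n}$, and Lemma 5.1 gives $\Omega(n)$ queries. ∎

## 6 Conclusion and discussions

In this work, we determined the worst-case query complexity of quantum policy optimization for the block-encoding access and the error measure of [1]. It is $\widetilde\Theta(\mu\Gamma/\epsilon^2)$, and the complexity of reaching a small Bellman residual is $\widetilde\Theta(\mu/\epsilon^2)$. Neither algorithm inverts a matrix, so neither depends on a condition number. Several questions remain.

First, consider the guarantee $\|Q^*-Q^\pi\|_\infty\le\epsilon\|Q^*\|$ in environments with far more than $1/\epsilon^2$ state-action pairs. Here we only place the complexity between $\mu\Gamma/\epsilon^2$ and $\mu\Gamma^2/\epsilon^2$.

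Second, the bound on transition queries in Theorem 5.1 concerns general block-encodings. The row oracle also allows variance-sensitive mean estimation, as in [2], and this may reduce the number of transition queries. It cannot reduce the number of reward queries.

Last, inequality (3) depends on nonnegativity. Projection onto a feature space destroys this property, so a new idea seems necessary to extend our bounds to linear value function approximation.
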